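# A matrix-free algorithm for interior-point subproblems with cost governed by the sensitivity of the solution

Claude

*Autonomous unpublished manuscript*

**Abstract** The linear systems of an interior-point method become ill-conditioned as the barrier parameter vanishes. We show that, in exact arithmetic, this raises the cost of a matrix-free solution only by logarithmic factors, provided that the primal step stays well conditioned as a function of the right-hand side. Let the constraint Jacobian have norm at most one, let $\omega$ bound the barrier weights, and let $\chi\ge1$ be a given bound on the sensitivity of the step to the constraint residual. We prove that (i) a preconditioner of constant quality for the condensed system with identity Hessian can be applied with $\mathcal O(\chi\ln\omega\ln\ln\omega)$ Jacobian products and a fixed number of stored vectors, without assumptions on rank or on the distribution of the weights; (ii) every nonsingular primal-dual system with a Hessian of norm at most one can therefore be solved with a number of products that is polynomial in the sensitivity of its primal step and polylogarithmic in $\omega$ and the accuracy; (iii) for large $\omega$, deterministic algorithms need $\Omega(\chi\ln\omega)$ products in the worst case; and (iv) solvable linear optimization problems, and their solvable barrier subproblems, can be solved to relative accuracy $\epsilon$ in feasibility and objective with $\mathcal O(\vartheta\ln^2(1/\epsilon)\ln\ln(1/\epsilon))$ products, where $\vartheta\ge1$ is a given bound on the Hoffman constant of the constraint matrix alone. No bound depends explicitly on the dimensions.

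**Keywords** Interior-point methods · Matrix-free methods · Degeneracy · Weighted least squares · Preconditioning · Linear optimization

**Mathematics Subject Classification** 65F08 · 65F20 · 90C05 · 90C25 · 90C51 · 90C60

## 1 Introduction

We study how many matrix-vector products are needed to solve

$$
\begin{pmatrix}H&J^T\\ J&-D\end{pmatrix}\begin{pmatrix}d\\ y\end{pmatrix}=\begin{pmatrix}g\\ b\end{pmatrix},\tag{PD}
$$

where $H\in\mathbb R^{N\times N}$ is symmetric, $J\in\mathbb R^{M\times N}$, and $D\succ0$ is diagonal. The matrix $D$ is known, while $H$, $J$, and $J^T$ are available only through products with vectors. We scale the data so that $\|H\|\le1$ and $\|J\|\le1$, and let $\omega\ge\max\{16,\|D^{-1}\|\}$. In an interior-point method, $\omega\to\infty$ as the slacks of the active constraints vanish.

Our starting point is the matrix-free trust-funnel algorithm of Curtis, Gould, Robinson, and Toint [8]. Its primal-dual equations [8, (1.6)] reduce to (PD) with $D=Y^{-1}S$, where $S$ and $Y$ are the diagonal matrices of slacks and multipliers. Its multiplier subproblem [8, (2.7)], its least-norm normal step, and projection onto its scaled tangent space are instances with $H=I$ and $D=S^2$. The finite termination theorem of [8] assumes that the smallest singular value of $(J\ \ S)$ is bounded away from zero near the feasible set. This makes $JJ^T+S^2$ well conditioned, but it excludes dependent active constraints. When such constraints are present, Krylov methods can need $\Omega(\sqrt\omega)$ iterations on each standard form of (PD); see Proposition 4.5.

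For direct solvers, the ill-conditioning is known to be largely benign [20,22,23]. The reason is that $d$ can be insensitive to the data even though the matrix is nearly singular. We ask whether this insensitivity alone makes $d$ cheap to compute without a factorization. If $K:=H+J^TD^{-1}J$ is nonsingular, then

$$
d_*=K^{-1}g+K^{-1}J^TD^{-1}b .
$$

We measure sensitivity by

$$
\kappa:=1+\|K^{-1}\|\quad\text{and}\quad \chi(J,D):=\|J^T(JJ^T+D)^{-1}\| .\tag{1.1}
$$

The second quantity is the norm of the map $b\mapsto d_*$ when $H=I$, and is at most three times that norm in general (Lemma 4.1). Given $\chi\ge\max\{1,\chi(J,D)\}$, Theorem 4.3 solves (PD) to accuracy $\epsilon$ with

$$
\mathcal O\big(\kappa\,\chi\,\ln\omega\,\ln\ln\omega\,\ln(\kappa\omega/\epsilon)\big)
$$

products, and the leading $\kappa$ becomes $\sqrt\kappa$ if $K\succ0$. Theorem 4.6 shows that deterministic algorithms cannot avoid the factor $\chi\ln\omega$ when $\omega$ is large, even if $H=I$.

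The algorithm regularizes the primal variables with a weight $\rho$ and the dual variables with a weight $\delta$. The cost of a regularized problem depends only on the product $\rho\delta$. We hold this product at order $\chi^{-2}$ and *sweep* through the scales, halving $\delta$ and doubling $\rho$. The main observation is that the errors caused by the primal regularization telescope, so that one sweep halves an optimality gap.

This argument does not require a quadratic problem. Theorem 5.3 applies it directly to linear optimization and its barrier subproblems. The resulting count is linear in the Hoffman constant of $J$ and polylogarithmic in the relative accuracy. It does not otherwise depend on the costs, the right-hand side, the barrier parameter, or the dimensions.

The closest earlier work on (PD) that we know is the MINRES-L method of Bobrovnikova and Vavasis [5]. It treats weighted least-squares problems whose weights form layers, using an enlarged system whose size grows quadratically with the number of layers. Its error bound is independent of the gaps between the layers. Maximum-weight basis preconditioners give condition numbers independent of the weights, but require a basis to be selected and factorized [14]. Gondzio's matrix-free method [10] combines regularization with a partial Cholesky factorization. For black-box objectives with several curvature scales, Kelner et al. [13] obtain a polylogarithmic dependence on the overall condition number, at a cost exponential in the number of scales. Knowledge of $D$ lets us avoid that exponential cost.

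For linear optimization, restarted primal-dual methods converge linearly at a rate set by a sharpness constant that also involves the costs and right-hand side [3]. Cole, Hertrich, Tao, and Végh [7] reduced this dependence to a logarithmic one. Their bound has polynomial factors in the dimensions and is superlinear in a circuit imbalance measure of the matrix. Rates based on Hoffman constants are also known for a strongly convex function composed with a linear map, but depend polynomially on the conditioning of that function [15].

Several ingredients are classical. Our subproblems are those of the proximal method of multipliers [17], which also underlies regularized interior-point methods [9]. Geometrically decreasing smoothing appears in [2], and geometrically increasing proximal weights in [1]. Section 5 uses Hoffman's bound [12] and an exchange argument from the proximity theory of separable optimization [11]. The contribution here is the coupling of the two parameters, its analysis, and the bounds that follow.

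In Sect. 2 we analyze a sweep with exact subproblem solutions, and in Sect. 3 we make it matrix-free. Section 4 treats (PD), including degenerate nonlinear problems and lower bounds. Section 5 treats linear optimization and its barrier subproblems, and Sect. 6 discusses limitations.

### 1.1 Notation

Norms are Euclidean or spectral, and $\|x\|_A^2:=x^TAx$. The $i$th coordinate vector is $e_i$, and $J_B$ consists of the rows of $J$ indexed by $B$. The convex conjugate of $\phi$ is $\phi^*$. We write $\operatorname{box}(u,v)$ for the set of vectors lying componentwise between $u$ and $v$, and $\ell(\omega):=\ln\omega\,\ln\ln\omega$. A *Jacobian product* is a product with $J$ or $J^T$. Arithmetic is exact. Except in Sect. 4.2, the constants in $\mathcal O(\cdot)$ are absolute.

### 1.2 Convex optimization preliminaries

Both applications are instances of the pair

$$
\underset{x\in\mathbb R^N}{\text{minimize}}\ \ P(x):=\psi(x)+\phi(Jx),\qquad
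\underset{y\in\mathbb R^M}{\text{minimize}}\ \ Q(y):=\phi^*(y)+\psi^*(-J^Ty).\tag{1.2}
$$

The following is assumed in Sects. 2 and 3.

**Assumption 1.1** The functions $\psi$ and $\phi$ are closed, proper, and convex, and $\|J\|\le1$. The functions $\psi$ and $\phi^*$ are strongly convex with known moduli $\rho_*>0$ and $\delta_*>0$, and $\omega\ge\max\{16,1/(\rho_*\delta_*)\}$. For any $t\ge0$ and any vector $u$, we can compute the minimizers of

$$
\psi(x)+\tfrac t2\|x\|^2-u^Tx\quad\text{and}\quad \phi^*(y)+\tfrac t2\|y\|^2-u^Ty .
$$

We call these minimizations *proximal operations*. They do not involve $J$, and in our applications they act componentwise.

Under Assumption 1.1, the functions $\phi$ and $\psi^*$ are finite and smooth, both problems have unique solutions, and $\min P=-\min Q$. The pair is symmetric: replacing $(\psi,\phi,J,\rho_*,\delta_*)$ by $(\phi^*,\psi^*,-J^T,\delta_*,\rho_*)$ exchanges $P$ and $Q$. Standard primal-dual methods solve (1.2) with $\mathcal O(\sqrt\omega\ln(1/\epsilon))$ products [6].

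For a shift $h\in\mathbb R^M$, define the optimality gap

$$
\Gamma(x,h):=\psi(x)+\phi(Jx-h)-\min_u\{\psi(u)+\phi(Ju-h)\}.
$$

**Definition 1.2** (*Stability*) The primal problem in (1.2) is $\chi$-stable if, for every $x\in\operatorname{dom}\psi$ and all $h,h'\in\mathbb R^M$, there exists $x'$ with

$$
\|x'-x\|\le\chi\|h'-h\|\quad\text{and}\quad\Gamma(x',h')\le\Gamma(x,h).
$$

Stability of the dual problem is defined through the symmetry above.

Thus stability means that the sets of near-optimal points move in a Lipschitz manner with the shift.

## 2 A preliminary sweep with exact subproblem solutions

A sweep takes a dual point $\bar y\in\operatorname{dom}\phi^*$ and returns a primal point whose gap is a fraction of

$$
\Delta:=Q(\bar y)-\min Q .
$$

The point $\bar y$ is fixed throughout the sweep.

### 2.1 Regularized subproblems

For $\delta\ge0$, define

$$
\phi_\delta(z):=\max_y\big\{y^Tz-\phi^*(y)-\tfrac\delta2\|y-\bar y\|^2\big\},\qquad
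F_\delta(x):=\psi(x)+\phi_\delta(Jx),\qquad p_\delta:=\min F_\delta .\tag{2.1}
$$

Then $F_0=P$, and $p_\delta$ is nonincreasing in $\delta$. The gradient of $\phi_\delta$ costs one proximal operation and has Lipschitz constant $1/(\delta+\delta_*)$.

Let $\bar x$ minimize $\psi(x)+\bar y^TJx$. Choosing $y=\bar y$ in (2.1) gives

$$
F_\delta(x)+Q(\bar y)\ge\tfrac{\rho_*}2\|x-\bar x\|^2,\qquad\text{and hence}\qquad 0\le p_\delta+Q(\bar y)\le\Delta .\tag{2.2}
$$

For $\delta>0$, conjugate duality gives

$$
\phi_\delta(z)=\min_h\Big\{\phi(z-h)+\bar y^Th+\frac{\|h\|^2}{2\delta}\Big\}.
$$

Introduce the finite convex functions

$$
V(h):=\bar y^Th+\min_x\{\psi(x)+\phi(Jx-h)\},\qquad V_\delta(h):=V(h)+\frac{\|h\|^2}{2\delta}.
$$

The Fenchel–Young inequality shows that $V\ge-Q(\bar y)$. Moreover,

$$
F_\delta(x)=\min_h\{\Gamma(x,h)+V_\delta(h)\}\quad\text{and}\quad p_\delta=\min V_\delta .\tag{2.3}
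$$

Let $h_\delta$ be the minimizer of $V_\delta$, and set $h_0:=0$.

### 2.2 Step computations

A stage decreases $\delta$ and then minimizes $F_\delta$ plus a proximal term. The weight of this term becomes very large as $\delta\to0$. The next lemma shows that it nevertheless does little harm.

**Lemma 2.1** *Suppose that the primal problem is $\chi$-stable with $\chi>0$. If $0\le\delta'<\delta$, $x\in\operatorname{dom}\psi$, and $\rho=1/(8\chi^2\delta)$, then*

$$
\min_u\big\{F_{\delta'}(u)+\tfrac\rho2\|u-x\|^2\big\}-p_{\delta'}\ \le\ F_\delta(x)-p_\delta+\tfrac14(p_{\delta'}-p_\delta).
$$

*Proof* Let $h$ attain the first minimum in (2.3). Since $V_\delta$ is strongly convex with modulus $1/\delta$,

$$
F_\delta(x)-p_\delta\ge\Gamma(x,h)+\frac{\|h-h_\delta\|^2}{2\delta}.\tag{2.4}
$$

We also have $p_{\delta'}\ge V_\delta(h_{\delta'})$. For $\delta'>0$ this holds because $V_{\delta'}\ge V_\delta$, and for $\delta'=0$ it is an equality. Strong convexity therefore gives

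$$
p_{\delta'}-p_\delta\ge\frac{\|h_{\delta'}-h_\delta\|^2}{2\delta}.\tag{2.5}
$$

Apply Definition 1.2 with $h'=h_{\delta'}$. By (2.3), or directly if $\delta'=0$, the resulting point $x'$ satisfies

$$
F_{\delta'}(x')-p_{\delta'}\le\Gamma(x',h_{\delta'})\le\Gamma(x,h).
$$

It also satisfies

$$
\tfrac\rho2\|x'-x\|^2\le\frac{\|h-h_{\delta'}\|^2}{16\delta}\le\frac{\|h-h_\delta\|^2+\|h_\delta-h_{\delta'}\|^2}{8\delta}.
$$

Adding the last two inequalities and using (2.4) and (2.5) proves the result. □

Suppose that we start at the minimizer of some $F_\delta$ and perform exact stages until $\delta=0$. The last terms in Lemma 2.1 telescope, and (2.2) shows that the final primal gap is at most $\Delta/4$. This holds however many stages are used.

## 3 A matrix-free sweep algorithm

### 3.1 Inexact stages

Let $G=G_1+G_2$, where $G_1$ is closed and strongly convex with modulus $\sigma$, and $G_2$ is convex with a $\Lambda$-Lipschitz gradient. Let $u_*$ minimize $G$. After $k$ steps from $u$ with step size $1/\Lambda$, the accelerated proximal gradient method FISTA returns a point $u^+$ satisfying [4, Theorem 10.34]

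$$
G(u^+)-\min G\le\frac{2\Lambda\|u-u_*\|^2}{(k+1)^2}.
$$

A *cycle* consists of $\lceil12\chi\rceil$ such steps, started afresh from the current point. If $\Lambda/\sigma\le16\chi^2$, then a cycle achieves

$$
G(u^+)-\min G\le\tfrac\sigma4\|u-u_*\|^2\le\tfrac12\big(G(u)-\min G\big).\tag{3.1}
$$

### 3.2 The algorithm

In each stage below, $G_2(x)=\phi_{\delta_j}(Jx)$. A FISTA step therefore costs two Jacobian products and two proximal operations.

**Algorithm 1** Sweep for the primal problem in (1.2)

1. **Input:** $\bar y\in\operatorname{dom}\phi^*$ and $\chi\ge1$.
2. Set $L\leftarrow\lceil\log_2\omega\rceil+2$ and $m\leftarrow\lceil\log_2(12(L+1))\rceil$.
3. Set $\delta_j\leftarrow2^{-j}/\rho_*$ for $0\le j<L$, and $\delta_L\leftarrow0$.
4. Compute $\bar x$. Obtain $x_0$ by $m$ cycles on $F_{\delta_0}$, starting from $\bar x$, with $\Lambda=\rho_*$.
5. **For** $j=1,\dots,L$, set $\rho_j\leftarrow1/(8\chi^2\delta_{j-1})$ and obtain $x_j$ by $m$ cycles on
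$$
F_{\delta_j}(x)+\tfrac{\rho_j}2\|x-x_{j-1}\|^2,
$$
starting from $x_{j-1}$, with $\Lambda=2/\delta_{j-1}$.
6. **Return** $x_L$.

The choice of $L$ gives $\delta_{L-1}\le\delta_*/2$. Hence the stated values of $\Lambda$ are valid in every stage, including the last, and (3.1) applies to every cycle.

A *double sweep* starts from a primal point. It applies Algorithm 1 to the dual problem, and then uses the output as the input of Algorithm 1 for the primal problem.

### 3.3 Convergence

We first show that decreasing $\delta$ does not spoil the starting point of a stage.

**Lemma 3.1** *For $1\le j\le L$ and $x\in\operatorname{dom}\psi$,*

$$
F_{\delta_j}(x)+Q(\bar y)\le2\big(F_{\delta_{j-1}}(x)+Q(\bar y)\big).
$$

*Proof* Write $\delta=\delta_{j-1}$. Suppose that $j<L$, and let $h$ attain the first minimum in (2.3). Then $F_{\delta/2}(x)\le F_\delta(x)+\|h\|^2/(2\delta)$. Since $\Gamma\ge0$ and $V\ge-Q(\bar y)$, the last term is at most $F_\delta(x)+Q(\bar y)$.

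For $j=L$, put $y=\nabla\phi(Jx)$. By (2.1),

$$
F_\delta(x)\ge P(x)-\tfrac\delta2\|y-\bar y\|^2 .
$$

The Fenchel–Young inequality for $\psi$ and strong convexity of $\phi^*$ give

$$
P(x)+Q(\bar y)\ge\phi(Jx)+\phi^*(\bar y)-\bar y^TJx\ge\tfrac{\delta_*}2\|y-\bar y\|^2 .
$$

The result follows since $\delta\le\delta_*/2$. □

**Theorem 3.2** *Let Assumption 1.1 hold, and suppose that both problems in (1.2) are $\chi$-stable with $\chi\ge1$. A double sweep from $x\in\operatorname{dom}\psi$ returns $x^+$ with*

$$
P(x^+)-\min P\le\tfrac14\big(P(x)-\min P\big).
$$

*It uses $\mathcal O(\chi\,\ell(\omega))$ Jacobian products and proximal operations, and stores a fixed number of vectors.*

*Proof* By symmetry, it suffices to show that Algorithm 1 returns a point with primal gap at most $\Delta/2$. Put $\eta:=\Delta/(4(L+1))$, so that $3\cdot2^{-m}\Delta\le\eta$. We prove by induction that

$$
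F_{\delta_j}(x_j)-p_{\delta_j}\le\tfrac14(p_{\delta_j}-p_{\delta_0})+(j+1)\eta\qquad(0\le j\le L).\tag{3.2}
$$

By (2.2), the right-hand side never exceeds $\Delta/2$.

By (2.2), the minimizer of $F_{\delta_0}$ lies at squared distance at most $2\Delta/\rho_*$ from $\bar x$. Thus (3.1) bounds the gap of $x_0$ by $2^{-m}\Delta$, which proves (3.2) for $j=0$.

Suppose that (3.2) holds for $j-1$. The objective of stage $j$ is bounded below by $-Q(\bar y)$. By Lemma 3.1 and (2.2), its initial gap is at most

$$
F_{\delta_j}(x_{j-1})+Q(\bar y)\le2\big(\tfrac12\Delta+\Delta\big)=3\Delta .
$$

After $m$ cycles this gap is at most $\eta$. Dropping the proximal term at $x_j$ and applying Lemma 2.1 yields

$$
F_{\delta_j}(x_j)-p_{\delta_j}\le F_{\delta_{j-1}}(x_{j-1})-p_{\delta_{j-1}}+\tfrac14(p_{\delta_j}-p_{\delta_{j-1}})+\eta ,
$$

which completes the induction. The case $j=L$ is the desired bound.

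A sweep makes $(L+1)m\lceil12\chi\rceil$ FISTA steps. Apart from work vectors, it stores only $\bar y$, the current proximal center, and the FISTA iterates. □

## 4 Complexity for primal-dual systems

### 4.1 A matrix-free preconditioner

Define $K_0:=I+J^TD^{-1}J$, and note that

$$
K_0^{-1}J^TD^{-1}=J^T(JJ^T+D)^{-1}.\tag{4.1}
$$

**Lemma 4.1** *We have $\chi(J,D)\le\sqrt\omega/2$. If $K$ is nonsingular, then also $\chi(J,D)\le3\|K^{-1}J^TD^{-1}\|$.*

*Proof* If $(JJ^T+D)w=b$ with $\|b\|=1$, then $\|J^Tw\|^2\le\|w\|-\|w\|^2/\omega\le\omega/4$. The second bound follows from (4.1), since $K_0^{-1}K=I+K_0^{-1}(H-I)$ has norm at most three. □

**Theorem 4.2** *Let $\|J\|\le1$, $\omega\ge\max\{16,\|D^{-1}\|\}$, and $\chi\ge\max\{1,\chi(J,D)\}$. Given $\chi$, one can apply a fixed symmetric matrix $C$ satisfying*

$$
\tfrac12K_0^{-1}\preceq C\preceq\tfrac32K_0^{-1}
$$

*to any vector with $\mathcal O(\chi\,\ell(\omega))$ Jacobian products and componentwise vector operations, storing a fixed number of vectors.*

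*Proof* For $r\in\mathbb R^N$, take

$$
\psi(x)=\tfrac12\|x\|^2-r^Tx\quad\text{and}\quad\phi(z)=\tfrac12z^TD^{-1}z .
$$

Assumption 1.1 holds with $\rho_*=1$ and $\delta_*=1/\omega$. The shifted primal problem has the minimizer $x(h)=K_0^{-1}(r+J^TD^{-1}h)$, and $\Gamma(x,h)=\frac12\|x-x(h)\|_{K_0}^2$. The choice $x'=x+x(h')-x(h)$ preserves the gap, so (4.1) proves $\chi$-stability.

The shifted dual objective is $\frac12y^TDy+\frac12\|r-J^Ty-h\|^2$, with minimizer $(JJ^T+D)^{-1}J(r-h)$. The same translation argument proves its $\chi$-stability.

Perform a double sweep from $x=0$. Its step counts and coefficients do not depend on $r$, and all of its operations are linear. Its output is therefore $Br$ for a fixed matrix $B$. Theorem 3.2 gives

$$
\|Br-K_0^{-1}r\|_{K_0}\le\tfrac12\|K_0^{-1}r\|_{K_0}\quad\text{for all }r,
$$

that is, $\|K_0^{1/2}BK_0^{1/2}-I\|\le\frac12$. Hence $C:=(B+B^T)/2$ satisfies the stated bounds.

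Finally, $B$ is a composition of linear maps acting on a fixed number of vectors, each built from $J$, $J^T$, and diagonal matrices. Applying the transposed maps in reverse order evaluates $B^T$ at the same cost. □

By Lemma 4.1, one may always take $\chi=\sqrt\omega/2$. This recovers the usual conjugate gradient bound for $K_0$ up to logarithmic factors. The gain occurs when the sensitivity is much smaller than $\sqrt\omega$.

**Theorem 4.3** *In addition to the hypotheses of Theorem 4.2, let $\|H\|\le1$, let $K$ be nonsingular, and let $\epsilon\in(0,1)$. A pair $(d,y)$ with*

$$
\|d-d_*\|+\|y-y_*\|\le\epsilon\,\|(g,b)\|,
$$

*where $(d_*,y_*)$ solves (PD), is obtained with $\mathcal O(\kappa\ln(\kappa\omega/\epsilon))$ products with $H$ and*

$$
\mathcal O\big(\kappa\,\chi\,\ell(\omega)\ln(\kappa\omega/\epsilon)\big)
$$

*Jacobian products. If $K\succ0$, the leading factor $\kappa$ in both bounds can be replaced by $\sqrt\kappa$. A fixed number of vectors is stored.*

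*Proof* Since $-K_0\preceq K\preceq K_0$, the matrix $K_0^{-1/2}KK_0^{-1/2}$ has norm at most one. Its inverse is symmetric and similar to $K^{-1}K_0=I+K^{-1}(I-H)$, so it has norm at most $2\kappa$. By Theorem 4.2, the eigenvalues of $C^{1/2}KC^{1/2}$ have absolute values in $[1/(4\kappa),3/2]$.

Apply MINRES from zero, preconditioned by $C$, to $Kd=g+J^TD^{-1}b$. By the standard Chebyshev bounds, it reduces the $C$-norm of the residual by a factor $\eta$ in $\mathcal O(\kappa\ln(2/\eta))$ iterations. If $K\succ0$, then $\mathcal O(\sqrt\kappa\ln(2/\eta))$ iterations suffice.

The condition number of $C$ is at most $3(1+\omega)$, and the right-hand side has norm at most $(1+\omega)\|(g,b)\|$. With $y:=D^{-1}(Jd-b)$, it follows that

$$
\|d-d_*\|+\|y-y_*\|\le(1+\omega)\|d-d_*\|\le\sqrt3\,\kappa(1+\omega)^{5/2}\eta\,\|(g,b)\|.
$$

Choose $\eta$ so that the last coefficient equals $\epsilon$. □

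### 4.2 Degenerate nonlinear optimization problems

Consider twice continuously differentiable constraints $c(x)\le0$ with Jacobian $J(x)$. Let $x_k\to x_*$, where $x_*$ is feasible and $\|J(x_k)\|\le1$. Let $\mathcal A$ and $\mathcal I$ be the active and inactive sets at $x_*$.

Define the *Hoffman constant*

$$
\vartheta(J):=\max\{1/\sigma_{\min}(J_B):\ B\ne\emptyset\text{ and }J_B\text{ has independent rows}\},\tag{4.2}
$$

with $\vartheta(0):=0$. For every diagonal $D\succ0$,

$$
\chi(J,D)\le\vartheta(J).\tag{4.3}
$$

This is a form of the bound of Stewart [18] and Todd [19]. It also follows by applying Lemma 5.2, whose proof is independent of this section, to the minimizers $x(h)$ above.

**Proposition 4.4** *Let $D_k\succ0$ be diagonal, with inactive entries bounded away from zero. Suppose that either*

*(i) every subset of the active gradients has constant rank near $x_*$; or*

*(ii) $\|x_k-x_*\|=\mathcal O(\mu_k)$ for positive $\mu_k\to0$, and the active entries of $D_k$ lie in $[\tau_1\mu_k,\tau_2\mu_k]$ for fixed $\tau_1,\tau_2>0$.*

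*Then $\chi(J(x_k),D_k)$ is bounded independently of $k$.*

*Proof* Suppress $k$. Put $\beta:=\|D_{\mathcal I}^{-1}\|$ and $K_{\mathcal A}:=I+J_{\mathcal A}^TD_{\mathcal A}^{-1}J_{\mathcal A}$. Since $\|K_0^{-1}\|\le1$ and $\|K_0^{-1}K_{\mathcal A}\|\le1+\beta$, identity (4.1) gives

$$
\chi(J,D)\le\beta+(1+\beta)\,\chi(J_{\mathcal A},D_{\mathcal A}).
$$

It remains to bound the last factor for large $k$.

In case (i), the independent sets of active rows are the same at $x_k$ and $x_*$. Continuity of singular values and (4.3) give the result.

In case (ii), there are constants $a,\sigma>0$ such that each singular value of $J_{\mathcal A}$ is at most $a\mu$ or at least $\sigma$. Let $(J_{\mathcal A}J_{\mathcal A}^T+D_{\mathcal A})w=b$ with $\|b\|=1$. Then

$$
\|w\|\le\frac1{\tau_1\mu}\quad\text{and}\quad\|J_{\mathcal A}J_{\mathcal A}^Tw\|\le1+\frac{\tau_2}{\tau_1}.
$$

Using the first bound on the small singular values and the second on the large ones, we obtain $\|J_{\mathcal A}^Tw\|\le a/\tau_1+(1+\tau_2/\tau_1)/\sigma$. □

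Case (i) includes all affine constraints and places no condition on the relative sizes of the active slacks. In this case, the systems with $H=I$ and $D=S^2$ from [8] cost a number of products polylogarithmic in $\|S^{-1}\|$ and $1/\epsilon$. Case (ii) allows the rank to drop at $x_*$. It is the situation of the primal-dual equations near the central path of a degenerate problem with strict complementarity, as studied in [23].

### 4.3 Lower bounds

We first show that bounded sensitivity does not help the usual iterations. For $H=I$, the three standard forms are (PD) itself, the condensed system with matrix $K_0$, and the dual system with matrix $JJ^T+D$, from which $d=g-J^Ty$ is recovered.

**Proposition 4.5** *For every integer $\omega\ge16$, there is an instance with $H=I$, $\|J\|=1$, $\|D^{-1}\|=\omega$, $\chi(J,D)\le\sqrt2$, and $\|(g,b)\|\le2\sqrt\omega$ with the following property. On each standard form, every unpreconditioned Krylov method started from zero needs at least $\sqrt{\omega/13}$ iterations to obtain $\|d-d_*\|\le0.1$.*

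*Proof* Take $g=0$ and the direct sum of the blocks

$$
J_\tau=\tfrac1{\sqrt2}\begin{pmatrix}1\\1\end{pmatrix},\qquad D_\tau=\tau\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad b_\tau=\begin{pmatrix}1\\-1\end{pmatrix},
$$

over $\tau\in\{i/\omega,\ 1/i:\ i=1,\dots,\omega\}$. Then $\vartheta(J)=\sqrt2$, and the components of $d_*$ are $\sqrt2/(4\tau+3)\in[0.2,0.5]$.

For (PD) and the dual form, the components of the $k$th iterate $d$ are the values at $\tau$ of one polynomial of degree at most $k$. This polynomial vanishes at zero because $J_\tau^Tb_\tau=0$. For the condensed form, they are the values at $1/\tau$ of a polynomial of degree at most $k$ with no constant term.

In each case, the required accuracy yields a polynomial $p$ of degree at most $k$ with $p(0)=0$ and $p(i)\in[0.1,0.6]$ for $i=1,\dots,\omega$. Let $a:=\max_{[0,\omega]}|p'|\ge0.1$. Then $|p|\le0.6+a/2$ on $[0,\omega]$, and Markov's polynomial inequality gives $a\le(2k^2/\omega)(0.6+a/2)$. Thus $k^2\ge\omega/13$. □

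Theorem 4.3 solves these instances with $\mathcal O(\ell(\omega)\ln\omega)$ products. We next show that some dependence on $\omega$ is unavoidable, even at constant accuracy. The proof uses a resisting oracle, as in [16].

**Theorem 4.6** *Let $\chi\ge4$ and $\omega\ge(8\chi)^8$. For every deterministic algorithm that uses at most $\lfloor\chi\ln\omega/16\rfloor$ Jacobian products, there is an instance of (PD) with*

$$
H=I,\quad g=0,\quad\|b\|=1,\quad\|J\|\le1,\quad\|D^{-1}\|\le\omega,\quad\chi(J,D)\le\chi
$$

*on which its output satisfies $\|d-d_*\|\ge3/4$.*

*Proof* Put $n:=2\lfloor\chi\ln\omega/16\rfloor$ and $q:=1-2/\chi$. Since $e^{-4/\chi}\le q\le e^{-2/\chi}$,

$$
q^n\ge\omega^{-1/2}\quad\text{and}\quad q^{n/2}\le2\omega^{-1/8}\le\frac1{4\chi}.\tag{4.4}
$$

Let $Z$ be the $n\times n$ shift with $Ze_i=e_{i+1}$ for $i<n$ and $Ze_n=0$. Set $J_0:=(qI-Z)/2$, so that $\|J_0\|\le1$. The vectors with entries $u_i=q^{i-1}$ and $v_i=q^{n-i}$ have a common norm $\nu$ with $\nu^2\le\chi/2$, and

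$$
J_0^Tu=\tfrac12q^ne_n,\qquad J_0v=\tfrac12q^ne_1 .
$$

Let $\tau:=q^n/(2\chi\nu)$. By (4.4) and the assumption on $\omega$, we have $\tau\ge1/\omega$.

The smallest singular value of $J_0$ is at most $\|J_0v\|/\nu=\chi\tau$. Since $Z$ has $n-1$ unit singular values, the others are at least $(1-q)/2=1/\chi$. Each singular value $\sigma$ therefore satisfies $\sigma/(\sigma^2+\tau)\le\chi$, so $\chi(J_0,\tau I)\le\chi$.

Let $d_0:=J_0^T(J_0J_0^T+\tau I)^{-1}e_1$, whose norm is at most $\chi$. The Cauchy–Schwarz inequality gives

$$
\frac{v^Td_0}\nu=\frac{q^n}{2\nu}\,e_1^T(J_0J_0^T+\tau I)^{-1}e_1
\ge\frac{q^n}{2\nu}\cdot\frac{(e_1^Tu)^2}{\|J_0^Tu\|^2+\tau\nu^2}
=\frac1{q^n\nu/2+\nu^2/\chi}\ge1 .
$$

The first $n/2$ entries of $v/\nu$ have norm at most $q^{n/2}$. By (4.4), the last $n/2$ entries of $d_0$ must therefore have norm at least $3/4$.

Now take $M=N=2n$, $D=\tau I$, and $J=UJ_0W^T$. The matrices $U$ and $W$ have $n$ orthonormal columns each, chosen during the run. Fix a unit vector $b$ as the first column of $U$. On receiving query $t$, choose column $t$ of $W$ and column $t+1$ of $U$. Choose each orthogonal to the earlier columns and to all queries so far in its space. At termination, choose the remaining columns in the same way, making those of $W$ orthogonal to the output as well. The dimension $2n$ leaves room for these choices.

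Since $J_0$ is lower bidiagonal, the answer to query $t$ involves only the first $t$ columns of $U$ and $W$. All answers are thus consistent with the final $J$. Moreover, $\chi(J,D)\le\chi$ and $d_*=Wd_0$. The output is orthogonal to the last $n/2$ columns of $W$, which proves the result. □

For $H=I$ and constant accuracy, Theorems 4.3 and 4.6 differ only by a factor $\mathcal O(\ell(\omega))$.

## 5 Complexity for linear optimization and its barrier subproblems

When the data are linear, the sweep can replace the Newton iteration altogether. Consider

$$
\underset{x\in\mathbb R^N,\ z\in\mathbb R^M}{\text{minimize}}\ \ g^Tx+\Phi(z)\quad\text{subject to}\quad Jx=z,\qquad \Phi(z):=\sum_{i=1}^M\Phi_i(z_i).\tag{SP}
$$

Each $\Phi_i$ is closed, proper, and convex, and its proximal map is available. Indicator functions of intervals give linear optimization with inequality and equality constraints. The choice $\Phi_i(z_i)=-\mu\ln(b_i-z_i)$ gives the barrier subproblem of [8] for the constraints $Jx\le b$, with slacks $s=b-z$. In both cases the proximal maps have closed forms.

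We need two forms of Hoffman's bound [12], and include proofs to identify the constant.

**Lemma 5.1** *The following hold.*

*(i) If $\mathcal B$ is a box and $X:=\{u:Ju\in\mathcal B\}\ne\emptyset$, then $\operatorname{dist}(x,X)\le\vartheta(J)\operatorname{dist}(Jx,\mathcal B)$ for every $x$.*

*(ii) For all $y,\hat y\in\mathbb R^M$, there is $y'\in\operatorname{box}(y,\hat y)$ with $J^Ty'=J^T\hat y$ and $\|y'-y\|\le\vartheta(J)\|J^T(\hat y-y)\|$.*

*Proof* For (i), let $x'$ be the projection of $x$ onto $X$. By the optimality conditions and Carathéodory's theorem, $x-x'=J^T\lambda$, where $\lambda$ is normal to $\mathcal B$ at $Jx'$ and is supported on independent rows. Thus $\|\lambda\|\le\vartheta(J)\|x-x'\|$. The result follows because, for any $z\in\mathcal B$,

$$
\|x-x'\|^2=\lambda^T(Jx-Jx')\le\lambda^T(Jx-z).
$$

For (ii), put $r:=J^T(\hat y-y)$. Consider the polyhedron of vectors $w$ with $J^Tw=r$ whose nonzero entries have the same signs as the corresponding entries of $\hat y-y$. It contains no line. Its vertices are supported on independent rows, so they have norm at most $\vartheta(J)\|r\|$.

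Write $\hat y-y=w+w'$, where $w$ is a convex combination of vertices and $w'$ is a recession direction. Both summands obey the sign restrictions, so $y':=y+w$ has the required properties. □

**Lemma 5.2** *Let Assumption 1.1 hold with $\psi(x)=g^Tx+\frac{\rho_*}2\|x\|^2$ and $\phi$ separable. Then both problems in (1.2) are $\vartheta(J)$-stable.*

*Proof* We use the exchange inequality

$$
E(u')+E(u+v-u')\le E(u)+E(v).\tag{5.1}
$$

It holds when $E$ is separable and convex and $u'\in\operatorname{box}(u,v)$. It also holds when $E$ is quadratic with Hessian $aI$, $a\ge0$, and $(u-u')^T(v-u')\le0$. In the latter case the left side minus the right side equals $a(u-u')^T(v-u')$.

For the primal problem, fix $x,h,h'$, and let $x_*$ be the minimizer for the shift $h'$. Let $x'$ be the projection of $x$ onto

$$
\{u:\ Ju-h'\in\operatorname{box}(Jx-h,\ Jx_*-h')\}.
$$

This set contains $x_*$, so $(x-x')^T(x_*-x')\le0$. Lemma 5.1(i) gives $\|x'-x\|\le\vartheta(J)\|h'-h\|$. With $x'':=x+x_*-x'$, applying (5.1) to $\psi$ and to $\phi$ yields

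$$
\Gamma(x',h')+\Gamma(x'',h)\le\Gamma(x,h)+\Gamma(x_*,h')=\Gamma(x,h).
$$

Since $\Gamma(x'',h)\ge0$, the primal problem is stable.

For the dual problem, fix $y\in\operatorname{dom}\phi^*$ and shifts $h,h'\in\mathbb R^N$, and let $y_*$ be the minimizer for $h'$. Put

$$
u:=-J^Ty-h,\qquad\tilde u:=-J^Ty-h',\qquad v:=-J^Ty_*-h'.
$$

Let $u'$ be the projection of $u$ onto the segment from $\tilde u$ to $v$. Then $\|u'-\tilde u\|\le\|h'-h\|$ and $(u-u')^T(v-u')\le0$.

Some $\hat y$ on the segment from $y$ to $y_*$ satisfies $-J^T\hat y-h'=u'$. Lemma 5.1(ii) then provides $y'\in\operatorname{box}(y,y_*)$ with

$$
-J^Ty'-h'=u'\quad\text{and}\quad\|y'-y\|\le\vartheta(J)\|h'-h\|.
$$

The point $y'':=y+y_*-y'$ satisfies $-J^Ty''-h=u+v-u'$. Now $\phi^*$ is separable and $\psi^*$ is quadratic with Hessian $I/\rho_*$. Applying (5.1) to both proves dual stability in the same way. □

**Theorem 5.3** *Let $\|J\|\le1$, and let $\vartheta\ge\max\{1,\vartheta(J)\}$ and $\epsilon\in(0,1/16]$ be given. Suppose that (SP) has a primal-dual solution, that is,*

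$$
g+J^Ty_*=0\quad\text{and}\quad y_*\in\partial\Phi(Jx_*).
$$

*Let $v_*$ be the optimal value and $R:=\max\{\|x_*\|,\|y_*\|\}$. Without knowledge of $R$, one can compute $x$ and $z\in\operatorname{dom}\Phi$ with*

$$
\|Jx-z\|\le\epsilon R\quad\text{and}\quad|g^Tx+\Phi(z)-v_*|\le\epsilon R^2
$$

*using*

$$
\mathcal O\big(\vartheta\,\ln^2(1/\epsilon)\,\ln\ln(1/\epsilon)\big)
$$

*Jacobian products and proximal operations, and storing a fixed number of vectors.*

*Proof* Put $\sigma:=\epsilon/3$ and

$$
\psi(x):=g^Tx+\tfrac\sigma2\|x\|^2,\qquad \phi(w):=\min_z\Big\{\Phi(z)+\frac{\|w-z\|^2}{2\sigma}\Big\}.
$$

Then $\phi$ is separable and $\phi^*=\Phi^*+\frac\sigma2\|\cdot\|^2$. Assumption 1.1 holds with $\rho_*=\delta_*=\sigma$ and $\omega=\sigma^{-2}$, with Moreau's identity supplying the proximal operations for $\phi^*$. By Lemma 5.2, Theorem 3.2 applies with $\chi=\vartheta$.

The optimality conditions imply that

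$$
g^Tx+\Phi(z)\ge v_*-y_*^T(Jx-z)\ge v_*-R\|Jx-z\|\quad\text{for all }(x,z).\tag{5.2}
$$

Together with evaluation of $P$ at $x_*$, this gives $|\min P-v_*|\le\sigma R^2/2$. Since $|g^Tx_*|\le R^2$, we also have

$$
P(0)\le\Phi(Jx_*)+\frac{R^2}{2\sigma}\le v_*+R^2+\frac{R^2}{2\sigma}.
$$

Hence $P(0)-\min P\le R^2/\sigma$. After $\lceil\log_4(2/\sigma^2)\rceil$ double sweeps from zero, the iterate satisfies $P(x)\le v_*+\sigma R^2$.

Let $z$ attain the minimum that defines $\phi(Jx)$, and put $t:=\|Jx-z\|$. Then

$$
g^Tx+\Phi(z)+\frac{t^2}{2\sigma}\le v_*+\sigma R^2 .
$$

By (5.2), $t^2/(2\sigma)-Rt\le\sigma R^2$, so $t\le(1+\sqrt3)\sigma R\le\epsilon R$. The last display and (5.2) now bound the objective error from both sides. The count follows from Theorem 3.2. □

For the barrier subproblem, the output has strictly positive slacks, and the count is the same for every $\mu$. Nonsingular linear systems are instances of (SP) for which $\|J\|\vartheta(J)$ is the ordinary condition number. The classical lower bounds for such systems [16] show that deterministic methods cannot improve on the linear dependence on $\vartheta$.

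## 6 Conclusion and discussion

We have shown that a primal-dual system can be solved with a number of products that depends polynomially on the sensitivity of its primal step and only polylogarithmically on the barrier weights. For an identity Hessian and large weights, the bound is optimal among deterministic algorithms up to logarithmic factors. The same procedure solves linear optimization problems at a cost linear in the Hoffman constant of the constraint matrix.

Theorems 4.2 and 4.3 use the diagonal form of $D$ only to solve systems with $D+tI$ for $t\ge0$. They therefore hold for any symmetric $D\succ0$ for which such solves are available. If no bound $\chi$ is known, one can try $\chi=1,2,4,\dots$, each with its prescribed budget, until a residual or duality-gap test is met. The costs of these trials form a geometric series.

The results have three limitations. First, $\chi(J,D)$ can be large, and $\vartheta(J)$ can be exponential in the input size, as can the related constant in layered-step methods [21]. Second, for nonlinear constraints we bound the cost of the linear algebra in an iteration, and not the number of outer iterations. Third, the analysis assumes exact arithmetic. In Theorem 4.6, a singular value of order $\chi\tau$ determines a large part of the step, so a floating-point analysis under the sensitivity bound alone will have to let the precision grow with $\ln\omega$. We leave that analysis, numerical testing, and the remaining logarithmic gap open.
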